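# An Exact Graph-Independent Test for Nonlinear Consensus of a Class of Minimum-Phase Agents on Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity is the standard condition for output consensus when the coupling is undirected or linear. This work determines what replaces it when the coupling is both directed and nonlinear. We consider heterogeneous SISO agents of relative degree one with contracting internal dynamics. We also assume a steady-state sign condition, which holds for output strictly passive and for equilibrium-independent passive agents. The edge controllers are memoryless, continuously differentiable and strictly passive, with positive slope at the origin. We prove that all bounded solutions of all strongly connected networks of this kind reach output agreement if and only if the agents have no *self-sustaining interval*, a property that is tested on isolated agents. If such an interval exists, then for every $\delta>0$ agreement fails on some unweighted balanced digraph with smooth, not necessarily monotone, controllers in the sector $[1,1+\delta]$. For linear agents in this class, the test is an $L^1$ bound that is strictly stronger than passivity. A neural network model illustrates the result.

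## 1. Introduction

A central aim of cooperative control is to find properties of individual agents that guarantee consensus however the agents are connected. On undirected graphs passivity plays this role, and it allows nonlinear edge controllers (Arcak, 2007; Bürger et al., 2014). On strongly connected digraphs it still yields output synchronization when the controllers are linear gains (Chopra, 2012). Some shortage of passivity can be tolerated if these gains are small (Proskurnikov and Mazo, 2017; Li et al., 2019).

Less is known when the coupling is both nonlinear and directed. First-order agents can be handled by a maximum principle (Lin et al., 2007). For more general agents, Yue and Zelazo (2025a) show that the directed feedback path may lose passivity. They give a stabilization condition for balanced digraphs that relates the passivity indices to the maximal out-degree. Their sequel (Yue and Zelazo, 2025b) treats more general digraphs and asks for necessary and sufficient conditions. These results, like the compensation criteria of Su et al. (2026), are sufficient conditions that involve the interconnection. They leave open whether passivity really fails on digraphs and, if so, which property of the agents should replace it.

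We answer these questions for SISO agents of relative degree one with contracting internal dynamics. Call an interval of outputs *self-sustaining* if, after a past spent inside it, one agent can push outward at its upper end and one can push outward at its lower end. Our contributions are the following.

- Under a mild steady-state sign condition, the absence of such an interval is necessary and sufficient for agreement of all bounded solutions, over all strongly connected digraphs and all regular memoryless controllers (Theorem 1).
- Restricting to balanced digraphs and to an arbitrarily thin sector around the linear consensus protocol leaves the condition unchanged.
- For output strictly passive agents, the same condition decides whether all bounded solutions converge to zero on all digraphs (Corollary 1). For linear agents it is an explicit inequality (Corollary 2).

The main difficulty is necessity, because the graph is fixed and the controllers are static and nearly linear. We show that such a network can compute the phase of its own oscillation. It uses the phase to follow, at each instant, the agents that are currently pushing outward. Passivity constrains only the accumulated energy and does not prevent this.

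The sufficiency argument is related to the invariant rectangles of reaction–diffusion theory (Chueh et al., 1977; Rauch and Smoller, 1978). Oscillations caused by *linear* diffusive coupling of non-passive agents are classical (Pogromsky et al., 1999). Our construction borrows de Casteljau's averaging scheme, Stone's lattice approximation theorem (Stone, 1948), and quotient networks (Golubitsky et al., 2005).

Section 2 introduces the model. Section 3 proves sufficiency, and Section 4 proves necessity and the main theorem. Sections 5 and 6 contain examples and concluding remarks.

*Notations.* The agreement space is $S=\operatorname{span}(\mathbb 1)$. Digraphs $\mathcal G=(\mathbb V,\mathbb E)$ are finite and unweighted, without loops or parallel edges. A digraph is *balanced* if every node has equal in-degree and out-degree. For a signal, $\|\cdot\|$ is the supremum norm and $\operatorname{Lip}(\cdot)$ is the Lipschitz constant. We identify $T$-periodic signals with functions on $\mathbb T=\mathbb R/T\mathbb Z$.

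## 2. Preliminaries

### 2.1. Network systems and edge controllers

Each agent has the form

$$a(z,y)\,\dot y=p(z,y)+u,\qquad \dot z=q(z,y). \tag{1}$$

Here $a,p,q$ are $C^1$ and $a>0$. The internal state $z$ lies in a Euclidean space and may be absent. The output $y$ lies in an open interval $I$ common to all agents. The agents are coupled by

$$u_i=-\sum_{j:(i,j)\in\mathbb E}\psi_{ij}(y_i-y_j), \tag{2}$$

which is the directed structure of Yue and Zelazo (2025a) with memoryless edge controllers.

A controller $\psi$ is *regular* if it is $C^1$, $\psi'(0)>0$, and $\zeta\psi(\zeta)>0$ for $\zeta\ne0$. It is *$\delta$-linear* if it is $C^\infty$ and

$$\zeta^2\le\zeta\psi(\zeta)\le(1+\delta)\zeta^2\quad\text{for all }\zeta .$$

Every $\delta$-linear controller is regular, and is both input and output strictly passive.

A solution on $[0,\infty)$ is *bounded* if its outputs stay in a compact subset of $I$. It achieves *output agreement* if $y(t)\to c\mathbb 1$ for some constant $c$.

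### 2.2. Assumptions on the agents

**Assumption 1.** There is $\lambda>0$ such that $(z-z')^\top\big(q(z,y)-q(z',y)\big)\le-\lambda|z-z'|^2$ for all $z,z',y$.

For linear agents this is the minimum-phase property, up to a change of internal coordinates. It implies that $z$ is bounded along bounded solutions.

A *history* is a continuous function $w:\mathbb R\to J$, where $J\subset I$ is a compact interval. Under Assumption 1, $\dot z=q(z,w(t))$ has exactly one solution $z[w]$ that is bounded on $\mathbb R$, and this solution is $T$-periodic if $w$ is (Pavlov et al., 2004). The contraction inequality gives $\|z[w]\|\le\max_J|q(0,\cdot)|/\lambda$ and

$$|z[w](t)-z[w'](t)|\le L_J\int_{-\infty}^te^{-\lambda(t-s)}|w(s)-w'(s)|\,ds \tag{3}$$

for all histories in $J$, with a constant $L_J$.

Let $z^*(c)$ solve $q(z^*(c),c)=0$. It is $C^1$ by the implicit function theorem. The constant input that holds the output at $c$ is

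$$\bar u(c)=-p(z^*(c),c).$$

**Assumption 2.** If $\bar u(c_*)=0$, then $(c-c_*)\bar u(c)\ge0$ for all $c$ near $c_*$.

This holds whenever $\bar u$ is nondecreasing, as it is for equilibrium-independent passive agents. It also holds if the agent is output strictly passive, that is, if $\dot V\le uy-\varepsilon y^2$ for some $C^1$ storage function $V\ge0$ and some $\varepsilon>0$. Indeed, evaluating this inequality at steady states gives

$$c\,\bar u(c)\ge\varepsilon c^2. \tag{4}$$

### 2.3. Self-sustaining intervals

Let $\mathcal F$ be a nonempty family of agents. A *network over $\mathcal F$* may contain any finite number of copies of members of $\mathcal F$.

**Problem 1.** For which $\mathcal F$ do all bounded solutions of all strongly connected networks over $\mathcal F$ with regular controllers achieve output agreement?

For an agent and $m<M$ in $I$, define

$$P^+(m,M)=\sup_w p\big(z[w](0),M\big),\qquad P^-(m,M)=\inf_w p\big(z[w](0),m\big),$$

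where $w$ ranges over the histories in $[m,M]$. These quantities depend only on a reachable set of the agent's internal dynamics.

**Definition 1.** An interval $[m,M]\subset I$ with $m<M$ is *self-sustaining* for $\mathcal F$ if some member has $P^+(m,M)>0$ and some member, possibly the same one, has $P^-(m,M)<0$.

The reflection $(y,u)\mapsto(-y,-u)$, with $\psi(\zeta)$ replaced by $-\psi(-\zeta)$, preserves all our assumptions and exchanges the two ends of an interval.

## 3. A maximum principle for directed coupling

This section proves that agreement holds when there is no self-sustaining interval. Assumption 1 is in force throughout.

**Lemma 1.** Consider any digraph with locally Lipschitz controllers satisfying $\zeta\psi(\zeta)\ge0$. Take a solution whose state is bounded on all of $\mathbb R$ and whose outputs lie in $[m,M]$. If $P_i^+(m,M)\le0$ and $y_i(0)=M$, then $z_i(0)=z_i^*(M)$ and $u_i(0)=\bar u_i(M)=0$.

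*Proof.* Boundedness gives $z_i=z[y_i]$, so $p_i(z_i(t),M)\le0$ for all $t$. Let $e=M-y_i\ge0$. By Lipschitz continuity, $p_i(z_i,y_i)\le Le$ for some $L$. Since $y_j-y_i\le e$, we also have $u_i\le Le$ after increasing $L$. Hence $\dot e\ge-L'e$ for some $L'$, and $e(0)=0$ forces $e(t)=0$ for $t\le0$.

It follows that $z_i=z_i^*(M)$ and $u_i=\bar u_i(M)\ge0$ for $t\le0$. But $u_i(0)\le0$ by (2), because $y_i(0)$ is the largest output. ∎

The next lemma handles the critical case $P^+=0$, which occurs already for integrators.

**Lemma 2.** Consider a strongly connected network with regular controllers. Suppose that every agent satisfies Assumption 2, $P_i^+(m,M)\le0$ and $\bar u_i(M)=0$, where $m<M$. Then the equilibrium $x^*$ given by $y_i=M$, $z_i=z_i^*(M)$ is Lyapunov stable.

*Proof.* Write the linearization of agent $i$ at $x^*$ as

$$a_i\dot y_i=-b_iy_i+C_iz_i+u_i,\qquad \dot z_i=A_iz_i+B_iy_i,$$

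where $A_i$ is Hurwitz. Let $h_i(t)=C_ie^{A_it}B_i$, with Laplace transform $\hat h_i$. For continuous $v:\mathbb R\to[0,1]$ and small $\epsilon>0$,

$$0\ge p_i\big(z[M-\epsilon v](0),M\big)=-\epsilon\int_0^\infty h_i(t)v(-t)\,dt+o(\epsilon).$$

Thus $h_i\ge0$. Assumption 2 gives $b_i-\hat h_i(0)=\bar u_i'(M)\ge0$.

Put $k_{ij}=\psi_{ij}'(0)$ on the edges and $D_i=\sum_jk_{ij}$. Let $s$ be an eigenvalue of the closed-loop Jacobian $\mathcal J$ with $\operatorname{Re}s\ge0$. The output part $y$ of an eigenvector is nonzero and satisfies

$$\big(a_is+b_i+D_i-\hat h_i(s)\big)y_i=\sum_jk_{ij}y_j .$$

At an index that maximizes $|y_i|$, we obtain

$$|a_is+b_i+D_i|\le\hat h_i(0)+D_i\le b_i+D_i.$$

Therefore $s=0$, $b_i=\hat h_i(0)$, and $y_j=y_i$ for every out-neighbor $j$. By strong connectivity, $y$ is a multiple of $\mathbb 1$ and $b_i=\hat h_i(0)$ for all $i$. If no such eigenvalue exists, then $\mathcal J$ is Hurwitz and we are done.

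Otherwise, let $\chi(c)$ be the state with $y_i=M+c$ and $z_i=z_i^*(M+c)$ for all $i$. Then $\chi'(0)$ spans $\ker\mathcal J$. Let $\omega$ be a positive left null vector of the out-Laplacian with weights $k_{ij}$, and define

$$\ell(y,z)=\sum_i\omega_i\big(a_iy_i-C_iA_i^{-1}z_i\big).$$

Direct computation gives $\ell\mathcal J=0$ and

$$\ell(\chi'(0))=\sum_i\omega_i\Big(a_i+\int_0^\infty t\,h_i(t)\,dt\Big)>0.$$

So $0$ is a simple eigenvalue, and $\mathcal J$ is Hurwitz on $\ker\ell$. Equip $\ker\ell$ with a Lyapunov norm for $\mathcal J$.

Use local coordinates $x=\chi(c)+\xi$ with $\xi\in\ker\ell$. The closed-loop vector field $f$ satisfies

$$\chi'(c)\dot c+\dot\xi=f(\chi(c))+\mathcal J\xi+o(1)|\xi|,$$

where $o(1)\to0$ as $x\to x^*$. The $z$-components of $f(\chi(c))$ vanish. Its $y_i$-component is $-\bar u_i(M+c)$ times a factor close to $1/a_i$. By Assumption 2, each of these components is zero or has the sign of $-c$.

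Let $g(c)=\sum_i|\bar u_i(M+c)|$. Applying $\ell$, and then solving for $\dot\xi$, gives positive constants $k_1,k_2,k_3$ such that the upper Dini derivatives satisfy

$$D^+|c|\le-k_1g(c)+o(1)|\xi|,\qquad D^+|\xi|\le-k_2|\xi|+k_3g(c)$$

near $x^*$. The positive definite function $|c|+(k_1/k_3)|\xi|$ is therefore nonincreasing near $x^*$. ∎

**Proposition 1.** Suppose $\mathcal F$ satisfies Assumptions 1 and 2 and has no self-sustaining interval. Then every bounded solution of every strongly connected network over $\mathcal F$ with regular controllers achieves output agreement.

*Proof.* The $\omega$-limit set $\Omega$ of the solution is compact and invariant. Let $m$ and $M$ be the smallest and largest outputs that occur on $\Omega$. We must show that $m=M$.

Suppose $m<M$. Since $[m,M]$ is not self-sustaining, after a reflection we may assume $P_i^+(m,M)\le0$ for all $i$. Take a solution in $\Omega$ with $y_i(0)=M$ for some $i$. Lemma 1 gives $u_i(0)=0$, so every out-neighbor of $i$ also has output $M$ at time $0$.

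Repeating the argument along walks shows that the state at time $0$ is the equilibrium $x^*$ of Lemma 2. An $\omega$-limit set that contains a Lyapunov stable equilibrium consists of that point alone. This contradicts $m<M$. ∎

## 4. Output agreement of network systems over balanced digraphs

We now turn a self-sustaining interval into an oscillating network. It suffices to treat $0<\delta\le1$. Set

$$\kappa=\sqrt{1+\delta},\qquad\theta=\frac{\kappa-1}{2(\kappa+1)}<\frac14 .$$

### 4.1. What nearly linear controllers can compute

A *gate* is a function $\Gamma(\alpha,\beta)=\alpha+\sigma(\beta-\alpha)$, where $\sigma$ is smooth,

$$0<\inf\sigma'\le\sup\sigma'<\infty,\qquad|\sigma(d)-d/2|\le\theta|d|. \tag{5}$$

A gate is realized by two $\delta$-linear edges. Indeed, (5) gives $\sigma^{-1}(\zeta)/\zeta\in[1+1/\kappa,\,1+\kappa]$. Hence both $\psi(\zeta)=\kappa(\sigma^{-1}(\zeta)-\zeta)$ and $\zeta\mapsto\kappa\zeta$ are $\delta$-linear, and

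$$\psi(y-\alpha)+\kappa(y-\beta)=\kappa\big(\sigma^{-1}(y-\alpha)-(\beta-\alpha)\big). \tag{6}$$

This expression vanishes exactly at $y=\Gamma(\alpha,\beta)$, and its slope in $y$ lies between two positive constants.

A *circuit* is a function $\mathbb R^n\to\mathbb R$ obtained from the coordinates by finitely many gates. It is Lipschitz, and its value lies between the smallest and largest coordinates. Although each gate is nearly an arithmetic mean, circuits have the following approximation property.

**Lemma 3.** Let $w:\mathbb T\to\mathbb R^n$ be continuous, with $w(t)-w(t')\notin S$ whenever $t\ne t'$. Let $r:\mathbb T\to\mathbb R$ be continuous, with $\min_jw_j\le r\le\max_jw_j$. Then for every $\tau>0$ there is a circuit $F$ with $\|F(w)-r\|<\tau$.

*Proof.* Let $\mathcal C$ be the set of locally uniform limits of circuits. It is closed under composition. It is convex, because the arithmetic mean is a gate.

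*Step 1: a triangular circuit.* Given inputs $\alpha,\beta$, set $v_j^0=\alpha$ for $0\le j\le N$ and $v_j^0=\beta$ for $N<j\le2N$. For $0\le j<2N-l$, obtain $v_j^{l+1}$ by applying a gate to $v_j^l$ and $v_{j+1}^l$, in either order.

Suppose that, for the given inputs, every gate returns $(1-s)v_j^l+sv_{j+1}^l$ with the same $s$. If $X_l$ is binomial with parameters $(l,s)$, induction gives

$$v_j^l=\alpha+(\beta-\alpha)\Pr(j+X_l>N),\qquad v_{j+1}^l-v_j^l=(\beta-\alpha)\Pr(X_l=N-j). \tag{7}$$

As $N\to\infty$, the output $v_0^{2N}$ tends to $\beta$ if $s>1/2$, and to $\alpha$ if $s<1/2$.

*Step 2: maximum and minimum.* The function $d/2+\theta|d|$ is a uniform limit of the functions $d/2+\theta d^2/\sqrt{d^2+\epsilon^2}$, which satisfy (5). Use this limit at every gate of the triangle. All differences are zero or have the sign of $\beta-\alpha$, so (7) applies with $s=1/2+\theta\operatorname{sign}(\beta-\alpha)$. Thus $\max\in\mathcal C$. Replacing $\theta$ by $-\theta$ gives $\min\in\mathcal C$.

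*Step 3: opposite choices for two inputs.* Suppose $\beta-\alpha\ne\beta'-\alpha'$. We construct one circuit whose output is arbitrarily close to $\beta$ at $(\alpha,\beta)$, and to $\alpha'$ at $(\alpha',\beta')$.

Choose $s\in(1/2,1/2+\theta)$ and $s'\in(1/2-\theta,1/2)$ such that

$$(\beta-\alpha)s^k(1-s)^{l-k}\ne(\beta'-\alpha')(s')^k(1-s')^{l-k}\quad\text{for all }0\le k\le l.$$

This is possible because only countably many zero sets of nonzero polynomials are excluded. We want every gate to use weight $s$ for the first input and $s'$ for the second. By (7), the differences $d,d'$ that it must handle are either both zero or distinct. If both are zero, any gate works.

If they are distinct, the two slopes

$$\frac{sd-s'd'}{d-d'}\qquad\text{and}\qquad\frac{(1-s)d-(1-s')d'}{d-d'}$$

sum to one, so one of them is positive. Suppose the first is. Then $(0,0)$, $(d,sd)$ and $(d',s'd')$ lie on a strictly increasing broken line that, apart from the origin, is interior to the sector in (5). Choose it without corners at these points and round its corners. This gives the required $\sigma$. If the second slope is positive, exchange the arguments of the gate and use the points $(-d,-(1-s)d)$ and $(-d',-(1-s')d')$.

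Step 1 now proves the claim.

*Step 4: approximation.* We use the following theorem (Stone, 1948). If a set of continuous functions on a compact space is closed under maxima and minima, then its uniform closure contains every continuous function that it approximates at each pair of points.

Fix $x=w(t)$ and $x'=w(t')$ with $t\neq t'$, and let $Q$ be the closure of $\{(F(x),F(x')):F\in\mathcal C\}$. Since $Q$ is convex, it suffices to show that it contains the four corners of

$$[\min x,\max x]\times[\min x',\max x'].$$

Step 2 gives two of them. Since $x-x'\notin S$, some index $j$ satisfies $x_j-\min x\ne x_j'-\min x'$. Define $G_\epsilon(v)=(1-\epsilon)\max v+\epsilon v_j$, which belongs to $\mathcal C$. The function $G_\epsilon-\min$ takes different values at $x$ and $x'$ for all but at most one $\epsilon\in[0,1]$.

Apply Step 3 with $\alpha=\min$ and $\beta=G_\epsilon$, and let $\epsilon\to0$. This gives $(\max x,\min x')\in Q$. Exchanging $x$ and $x'$ gives the last corner. ∎

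### 4.2. From multigraphs to balanced digraphs

Our construction obtains high gain from parallel edges. The next lemma removes these edges and balances the graph.

**Lemma 4.** Consider a network on a strongly connected directed multigraph without loops and with at least two nodes. There is a network on a balanced, strongly connected digraph that consists of copies of the same agents and controllers and contains a copy of every node. Each solution of the first network gives a solution of the second in which every copy follows its original.

*Proof.* Let $m_{uv}$ be the number of edges from $u$ to $v$, and let $D_u=\sum_vm_{uv}$. The out-Laplacian is an irreducible integer matrix, so it has a positive integer left null vector $(n_v)$:

$$\sum_un_um_{uv}=n_vD_v .$$

Scale it so that every $n_v\ge\max_uD_u$, and make $n_v$ copies of node $v$.

For each $v$, list all pairs consisting of a copy of some node $u$ and an edge from $u$ to $v$. Keep pairs that belong to the same copy consecutive. Assign these $n_vD_v$ pairs cyclically to the copies of $v$. Each assignment defines a new edge, which carries the original controller.

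Every copy of $v$ then has in-degree and out-degree $D_v$. No parallel edges arise, because $m_{uv}\le n_v$. If all copies follow their originals, each receives the same input as its original.

Finally, keep one weakly connected component. It is balanced, and hence strongly connected. It contains a copy of every node because every walk lifts. ∎

### 4.3. Construction of a periodic solution

**Proposition 2.** Suppose $\mathcal F$ satisfies Assumption 1 and has a self-sustaining interval. For every $\delta>0$, some network over $\mathcal F$ on a balanced, strongly connected digraph with $\delta$-linear controllers has a periodic solution with $y(t)\notin S$ for all $t$. At most two members of $\mathcal F$ are used.

*Proof.* Let $\Sigma^+$ have $P^+(m,M)>0$ and let $\Sigma^-$ have $P^-(m,M)<0$. Fix a compact interval $J\subset I$ that contains $[m,M]$ in its interior. Let $\underline a>0$ be a lower bound for $a(z[w],w)$, for both agents and all histories $w$ in $J$.

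*Step 1: reference signals.* An agent produces a smooth periodic output $Y$ under the periodic input

$$U=a(z[Y],Y)\dot Y-p(z[Y],Y).$$

Choose a history $w$ in $[m,M]$ for which $\Sigma^+$ has $p(z[w](0),M)>0$. By (3), for large $T$ this inequality persists for all histories in $[m,M]$ that are close to $w$ in $L^1(-T,0)$. Hence there is a smooth $Y^+$ on $\mathbb T$ with

$$Y^+(0)=M,\qquad m<Y^+(t)<M\ \ (t\ne0),\qquad U^+(0)<0.$$

The last inequality uses $\dot Y^+(0)=0$. In the same way, and with the same $T$, choose $Y^-$ for $\Sigma^-$ with $Y^-(0)=m$, with values in $(m,M)$ elsewhere, and with $U^-(0)>0$. Assign three further *clock signals* to $\Sigma^+$:

$$c_0,\qquad c_0+c_1\cos(2\pi t/T),\qquad c_0+c_1\sin(2\pi t/T),$$

where $c_0=(m+M)/2$ and $c_1=(M-m)/4$.

For each of these five signals $Y$ and each $w\in C(\mathbb T,J)$, define

$$\Delta[w]=p(z[w],w)-a(z[w],w)\dot Y+U.$$

By (3), $\|\Delta[w]\|\le L_0\|w-Y\|$ for a constant $L_0$.

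Fix an integer $K\ge2L_0$ so large that all five signals $Y+U/K$ take values in $(m,M)$. This is possible because $U$ points strictly inward near every time at which $Y$ touches an endpoint. Choose $\gamma>0$ such that these values lie in $[m+2\gamma,M-2\gamma]$.

Let $y_1^0,\dots,y_n^0$ consist of the three clock signals and enough time shifts of $Y^\pm$ that

$$\max_iy_i^0(t)>M-\gamma,\qquad\min_iy_i^0(t)<m+\gamma\quad\text{for all }t. \tag{8}$$

We call the corresponding agents the *core*. Let $u_i^0$ be their inputs, and set $r_i^0=y_i^0+u_i^0/K$. Core agent $i$ can produce $y_i^0$ by following $r_i^0$ with gain $K$. It remains to generate $r_i^0$ from the core outputs.

*Step 2: circuits for all nearby signals.* For $0<\rho<\gamma$, define

$$\mathcal B=\big\{w\in C(\mathbb T,\mathbb R^n):\ \|w_i-y_i^0\|\le\rho,\ \operatorname{Lip}(w_i-y_i^0)\le2K\rho/\underline a\ \text{ for all }i\big\}.$$

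This set is convex, and compact in the supremum norm.

Subtracting the constant clock signal from the other two gives a bi-Lipschitz embedding of $\mathbb T$ in the plane. It stays injective under perturbations with a small Lipschitz constant. Fix $\rho$ so small that every $w\in\mathcal B$ satisfies the separation hypothesis of Lemma 3, and that $[m-2\rho,M+2\rho]\subset J$. By (8), we also have $\min_jw_j<r_i^0<\max_jw_j$.

Let $\tau=\rho/6$. For each $w\in\mathcal B$, Lemma 3 gives circuits $F_1,\dots,F_n$ with $\|F_i(w)-r_i^0\|<\tau$. These inequalities persist in a neighborhood of $w$. Take a finite cover of $\mathcal B$ by such neighborhoods, and a subordinate partition of unity.

Let $\mathcal N$ consist of the $n$ coordinates and all gates of the selected circuits. Write $F_v$ for the function computed at $v\in\mathcal N$. Mixing the partition of unity with a small multiple of the uniform weights on $\mathcal N$ gives continuous functions $\nu_{iv}:\mathcal B\to[\nu_0,1]$, with $\nu_0>0$, such that

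$$\sum_{v\in\mathcal N}\nu_{iv}(w)=1,\qquad\Big\|\sum_{v\in\mathcal N}\nu_{iv}(w)F_v(w)-r_i^0\Big\|\le2\tau\quad(w\in\mathcal B). \tag{9}$$

*Step 3: the network.* Identify the coordinates with the core agents. Add a copy of $\Sigma^+$ for each gate $v$, whose input nodes we denote by $\alpha,\beta$. For each core agent $i$, add another copy $\hat\imath$ of $\Sigma^+$, called its *mixer*. Connect these agents by

$$\begin{aligned}
u_v&=-W_v\big[\psi_v(y_v-y_\alpha)+\kappa(y_v-y_\beta)\big],\\
u_{\hat\imath}&=-W\sum_{v\in\mathcal N}\nu_{iv}\,(y_{\hat\imath}-y_v),\\
u_i&=-K(y_i-y_{\hat\imath}),
\end{aligned} \tag{10}$$

with $\psi_v$ as in (6). The integers $W_v,W$ and the constants $\nu_{iv}$ are chosen in the next step.

*Step 4: a fixed point.* Consider first a scalar equation with continuous $T$-periodic data,

$$a(t)\dot y=p(t)-W\Phi(t,y),\qquad a>0.$$

Suppose $\Phi$ is Lipschitz in $y$, has slope at least $k>0$, and vanishes at $y=r(t)$. The period map is a contraction, so there is a unique $T$-periodic solution, and it depends continuously on the data. At an extremum of $y-r$ we have $|\dot y|\le\operatorname{Lip}(r)$. Therefore

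$$\|y-r\|\le\frac{\|p\|+\|a\|\operatorname{Lip}(r)}{kW}. \tag{11}$$

Let $\mathcal D$ be the closed convex set of families $w$ of continuous periodic signals, one for each agent, whose core part lies in $\mathcal B$ and whose other members take values in $J$. We evaluate $F_v$ and $\nu_{iv}$ on the core part. Given $w\in\mathcal D$, define new outputs $y$ as follows.

1. For every agent $v$, freeze the coefficients $a(z[w_v],w_v)$ and $p(z[w_v],w_v)$. Set $\nu_{iv}=\nu_{iv}(w)$.
2. Solve the scalar periodic equations given by (1) and (10), first for the gates in circuit order and then for the mixers. Use $w_i$ in place of each core output.
3. Solve the scalar periodic equations of the core, using the new mixer outputs.

The map $w\mapsto y$ is continuous, and the frozen coefficients are bounded uniformly on $\mathcal D$.

We choose the gains in circuit order. Suppose the signals entering a gate or mixer are bounded and Lipschitz, uniformly in $w$. By (11), a large gain makes its tracking error as small as we wish, uniformly in $w$. Its differential equation then bounds the Lipschitz constant of its output, so the induction continues.

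There are finitely many gates, and all are Lipschitz. We can therefore arrange that

$$\|y_v-F_v(w)\|\le\tau,\qquad\Big\|y_{\hat\imath}-\sum_v\nu_{iv}(w)F_v(w)\Big\|\le\tau$$

for all gates and mixers, and also that $W\nu_0\ge1+1/\delta$. These outputs take values in $J$. Moreover, (9) gives $\|y_{\hat\imath}-r_i^0\|\le\rho/2$.

The error $e=y_i-y_i^0$ of a core agent satisfies

$$a(z[w_i],w_i)\,\dot e=-Ke+K(y_{\hat\imath}-r_i^0)+\Delta[w_i].$$

The last two terms together have norm at most $K\rho/2+L_0\rho\le K\rho$. Evaluating at the extrema of $e$ gives $\|e\|\le\rho$, and the equation then gives $\|\dot e\|\le2K\rho/\underline a$.

Thus $w\mapsto y$ maps $\mathcal D$ into itself. Its image is uniformly bounded and uniformly Lipschitz, hence relatively compact. By Schauder's theorem it has a fixed point $y$. The signals $(y_v,z[y_v])$ form an exact periodic solution of (1) and (10), with the constant weights $\nu_{iv}(y)$. By (8), at all times

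$$\max_iy_i>M-2\gamma\ge m+2\gamma>\min_iy_i .$$

*Step 5: the digraph.* Realize the integer gains $W_v$ and $K$ by parallel edges. Realize $g=W\nu_{iv}$ by $\lfloor g\rfloor$ parallel linear edges, each with gain $g/\lfloor g\rfloor\in[1,1+\delta]$. All controllers are now $\delta$-linear.

Every gate has a walk to the core, every core agent has an edge to its mixer, and every mixer has edges to all of $\mathcal N$. The multigraph is therefore strongly connected, and Lemma 4 completes the proof. ∎

### 4.4. The main result and its consequences

We can now solve Problem 1.

**Theorem 1.** Let $\mathcal F$ be a family of agents (1) satisfying Assumptions 1 and 2, and fix any $\delta>0$. The following statements are equivalent.

1. $\mathcal F$ has no self-sustaining interval.
2. In every network over $\mathcal F$ on a strongly connected digraph with regular controllers, every bounded solution achieves output agreement.
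3. No network over $\mathcal F$ on a balanced, strongly connected digraph with $\delta$-linear controllers has a periodic solution whose output avoids $S$.

*Proof.* Proposition 1 gives $1\Rightarrow2$. Since $\delta$-linear controllers are regular, $2\Rightarrow3$. Proposition 2 gives $3\Rightarrow1$. ∎

For the stabilization problem of Yue and Zelazo (2025a), neither connectivity nor regularity is needed.

**Corollary 1.** Let $0\in I$, and let $\mathcal F$ consist of output strictly passive agents (1) satisfying Assumption 1. Consider all networks over $\mathcal F$, on arbitrary digraphs, with locally Lipschitz controllers satisfying $\zeta\psi(\zeta)\ge0$. All their bounded solutions satisfy $y(t)\to0$ if and only if $\mathcal F$ has no self-sustaining interval.

*Proof.* Necessity follows from Proposition 2. For sufficiency, define $m$ and $M$ as in the proof of Proposition 1. If $m=M$, then $\bar u_i(M)=0$, and (4) gives $M=0$.

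If $m<M$, we may assume $P_i^+(m,M)\le0$ for all $i$. Lemma 1 and (4) give $M=0$. For $m<M'<0$, every agent has $P_i^+(m,M')\ge-\bar u_i(M')>0$. Since $[m,M']$ is not self-sustaining, $P_i^-(m,M')\ge0$ for all $i$.

Truncate histories at $M'$, let $M'\uparrow0$, and use (3). This gives $P_i^-(m,0)\ge0$. The reflected form of Lemma 1, together with (4), yields $m=0$, a contradiction. ∎

A linear agent of the form (1) satisfying Assumption 1 has a transfer function $G$ with

$$1/G(s)=as+b-\hat h(s),\qquad h(t)=Ce^{At}B,\qquad a>0,\quad A\text{ Hurwitz}. \tag{12}$$

**Corollary 2.** Let $\mathcal F$ consist of linear agents (12), with $I=\mathbb R$. All strongly connected networks over $\mathcal F$ with regular controllers achieve output agreement from every initial condition if and only if each agent satisfies

$$\int_0^\infty|h(t)|\,dt\le b. \tag{13}$$

If an agent violates (13), the conclusion of Proposition 2 holds with copies of that agent alone.

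*Proof.* We have $P^+(-1,1)=-P^-(-1,1)=\|h\|_{L^1}-b$. If this number is positive, Proposition 2 applies.

Suppose all agents satisfy (13). Then $\bar u(c)=(b-\hat h(0))c$ is nondecreasing, so Assumption 2 holds. If $M\ge|m|$, every agent has $P^+(m,M)\le(\|h\|_{L^1}-b)M\le0$. Otherwise every agent has $P^-(m,M)\ge0$. By Theorem 1, it remains to prove boundedness.

Choose a continuous integrable function $g$ with $g(t)>\max_i|C_ie^{A_it}z_i(0)|/a_i$, and set

$$R(t)=1+\max_i|y_i(0)|+\int_0^tg.$$

At a first time with $|y_i|=R$ for some $i$, we would have $y_iu_i\le0$. Variation of constants for $z_i$ and (13) would then give $\frac{d}{dt}|y_i|<g=\dot R$, which is impossible. ∎

Condition (13) says that $b-\hat h$ is a causal multiplier of the type introduced by Zames and Falb (1968). It implies passivity. If $G$ has a pole at the origin, it reduces to $h\ge0$.

Finally, admitting even one stable linear edge controller with memory destroys the graph-independent guarantee for every agent with $I=\mathbb R$.

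**Proposition 3.** Let $\Sigma$ be an agent (1) with $I=\mathbb R$ satisfying Assumption 1. Let $\Pi$ be a stable, proper, finite-dimensional linear controller with a nonconstant transfer function, and let $\delta>0$. Some balanced, strongly connected network of copies of $\Sigma$, in which each controller is either $\Pi$ or $\delta$-linear, has a periodic solution whose output avoids $S$.

*Proof.* The strictly proper part of $\Pi$ is nonzero, so some smooth periodic input makes its periodic response negative at time $0$. Modify this input on a short interval so that its value at $0$ is small and positive. We obtain a periodic input–output pair $(\zeta,\mu)$ of $\Pi$ with $\zeta(0)>0>\mu(0)$.

Take $M=-m>\|\zeta\|$. Choose a smooth $Y^+:\mathbb T\to[0,M]$ that equals $M$ only at $0$ and vanishes wherever $\zeta\le0$. Give its agent a partner with reference output $Y^+-\zeta$, which lies in $(m,M)$, and add $N_0$ parallel $\Pi$-edges to this partner. The input still needed to produce $Y^+$ is $U^++N_0\mu$. It is negative at time $0$ for large $N_0$. Construct $Y^-$ and its partner in the same way from $(-\zeta,-\mu)$.

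Now repeat the proof of Proposition 2, shifting each agent together with its partner. Include the periodic responses of the $\Pi$-edges in the frozen term $p$. These responses are Lipschitz in the two signals of the pair. Hence $\|\Delta\|\le L_0\rho$ still holds on $\mathcal B$, with $L_0$ independent of the number of shifts, and the rest of the proof is unchanged. ∎

These results have limitations. Theorem 1 concerns all digraphs at once, so a family that fails the test may still agree on a particular digraph. The oscillating network depends on $\delta$ and may have large degrees, so it does not conflict with degree-dependent sufficient conditions. Its controllers need not be monotone or odd, and we do not claim that its periodic solution is attracting.

## 5. Case study: Neural network and flexible agents

Consider a neuron with an adaptation current of strength $g\ge0$:

$$\dot x=-x-gz+u,\qquad\dot z=-z+y,\qquad y=\tanh x.$$

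For $g=0$ this is the neuron of Yue and Zelazo (2025a) with unit decay rate. It has the form (1) with $I=(-1,1)$, $a=1/(1-y^2)$ and $p=-\operatorname{artanh}y-gz$. Every network solution is bounded, because $|y_i|<1$ bounds $u_i$ and $z_i$, and hence $x_i$.

The storage function $V=\log\cosh x+gz^2/2$ satisfies $\dot V\le uy-y^2$ for every $g$. Thus every $g$ gives stabilization under linear coupling on strongly connected digraphs, and under passive memoryless diffusive coupling on undirected graphs.

For histories in $[m,M]$, the internal state ranges over $[m,M]$. Therefore

$$P^+(m,M)=-\operatorname{artanh}M-gm,\qquad P^-(m,M)=-\operatorname{artanh}m-gM.$$

If $g\le1$, then $P^+<P^-$, so no interval is self-sustaining. By Corollary 1, the outputs converge to zero on every digraph and for all locally Lipschitz passive memoryless controllers. This includes the rectifier $k\max(\zeta,0)$ with any $k>0$.

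If $g>1$, then $[-M,M]$ is self-sustaining for small $M$. For every $\delta>0$, some balanced network with $\delta$-linear controllers then oscillates. The exact threshold is $g=1$, although the same passivity inequality holds for all $g$.

As a second example, take two unit masses joined by a spring $k>0$ and a damper $c>0$. Let $u$ be the force on one mass and $y$ its velocity. This agent is passive and has the form (12), with

$$\frac1{G(s)}=2s-\frac{s^3}{s^2+cs+k}.$$

The expansion at $s=0$ has no constant or quadratic term, so $b=\int_0^\infty h$ and $\int_0^\infty t^2h(t)\,dt=0$. Since $h\not\equiv0$, it changes sign, and (13) fails. Rigid bodies, for which $G(s)=1/(2s)$, always reach velocity agreement under regular controllers on strongly connected digraphs. For every stiffness, damping and $\delta>0$, these flexible bodies fail to do so on some balanced digraph with $\delta$-linear controllers.

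## 6. Concluding remarks

For agents of the form (1) under Assumptions 1 and 2, we characterized when all bounded solutions reach agreement on every strongly connected digraph with regular controllers. The deciding property is the absence of a self-sustaining interval. Neither balancing the graph nor narrowing the controllers' sector weakens this requirement. It remains open to find the corresponding condition for monotone controllers, for vector outputs, and for marginally stable internal dynamics, and to bound the size of the smallest oscillating network.
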